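\documentclass[reqno]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}

\title{Fast Rates for Discrete Barycenters of Smooth Families of Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Exact barycenters of discrete measures are computed by linear programs that grow quickly with the number $n$ of measures, so they are often solved for a small sample from a large population. We ask how much transport cost is lost in this way. In dimension $d\geq 2$ and without assumptions on the population, a loss of order $n^{-1/2}$ is unavoidable.

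We consider histograms on a fixed finite set of sites in $\R^d$ whose masses depend smoothly on $k$ random parameters, and we assume that the parameters have a density bounded above and below on a convex body. For $k,d\geq 2$, we prove that with high probability every exact barycenter of $n$ independent samples loses only $O(n^{-\alpha}\log^{d+1}n)$, where $\alpha=2(kd+k-d)/(3kd+2k-4d)$. No regularization is used, and nothing is assumed about the barycenter of the population. The exponent always exceeds $2/3$, exceeds $3/4$ in the plane, and equals $1$ for two parameters.

For $k=d$ the exponent is $2d/(3d-2)$. We show that, up to logarithmic factors, no method does better in this case, even for data on a regular grid. Thus the rate $1/n$ fails from dimension three on, and $2/3$ is the best exponent that is valid for all $k$ and $d$.
\end{abstract}

\section{Introduction}\label{sec:intro}

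A Wasserstein barycenter summarizes a collection of probability measures by one measure from which all of them can be reached at low transport cost \cite{ac}. Borgwardt and Patterson \cite{bp} describe two typical uses. In facility location, the measures are demand patterns and the barycenter says where to keep the supply. In image classification, the measures are pictures of a handwritten digit, and a new picture is classified by its transport cost to the barycenter of each digit.

In both cases the barycenter is used on measures that were {\em not} part of the computation. This creates a conflict. A good summary of the population needs many samples, but the number of samples is what makes the linear programs large; the experiments in \cite{bp} use four pictures per digit. Most work on exact barycenters has aimed at admitting more measures. We study how many are needed.

\subsection{Barycenters of a Sample and of a Population}

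Fix distinct {\em sites} $x_1,\dots,x_p\in\R^d$, for example the points of a grid. A vector $m$ in the probability simplex $\Delta_p\subset\R^p$ defines the {\em histogram} $P_m=\sum_j m_j\delta_{x_j}$. A {\em population} is the law of a random histogram $P$, and $P_1,\dots,P_n$ are independent copies of $P$. With $W_2$ denoting the quadratic Wasserstein distance, the expected cost and the sample cost of a probability measure $\nu$ are
\[
\varphi(\nu)=\E\, W_2(\nu,P)^2,\qquad \varphi_n(\nu)=\frac1n\sum_{i=1}^n W_2(\nu,P_i)^2 .
\]
We minimize over the set $\mathcal P(Y)$ of probability measures on a nonempty compact {\em candidate set} $Y\subset\R^d$. If $Y$ contains the convex hull of the sites, this is no restriction, because projection onto the hull does not increase any distance to a site. We call this case {\em unrestricted}. The {\em excess cost} of $\nu$ is
\[
\exc(\nu)=\varphi(\nu)-\min_{\mathcal P(Y)}\varphi .
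\]
Our subject is the following problem.

\vspace{.1in}
\noindent{\bf Sampled Barycenter Problem}
\vspace{.05in}

\textbf{Input:} Independent histograms $P_1,\dots,P_n$ from an unknown population

\textbf{Output:} A probability measure with small excess cost.
\vspace{.1in}

The natural output is a minimizer $\bar P_n$ of $\varphi_n$, which we call a {\em sample barycenter}. For $Y=\{y_1,\dots,y_N\}$, and with $m_{ij}$ the mass of $P_i$ at $x_j$, it is the vector $z$ in an optimal solution of
\begin{equation*}\label{LP}\tag{sample}
\min\ \frac1n\sum_{i,j,l}\|y_l-x_j\|^2\pi_{ijl}\qquad
\text{s.t.}\quad \sum_j\pi_{ijl}=z_l,\quad \sum_l\pi_{ijl}=m_{ij},\quad \pi_{ijl}\geq0 .
\end{equation*}
The unrestricted problem is solved by the same program, with the averages of $n$ sites as candidates \cite{abm}. For a grid of side length $K$ these averages form a grid that is $n$ times finer, and the program has $O(n^{d+1}K^{2d})$ variables \cite{bp}. For general sites, exact barycenters can be found in polynomial time in fixed dimension \cite{ab1} and are NP-hard to find otherwise \cite{ab2}.

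\subsection{Smooth Populations}

The usual error of a sample average, of order $n^{-1/2}$, cannot be avoided for all populations.

\begin{proposition}\label{prop:slow}
There are three histograms on a planar grid and a constant $c>0$ with the following property. For every $n$ and every rule for the unrestricted Sampled Barycenter Problem, some population on these three histograms leads to an expected excess cost of at least $cn^{-1/2}$.
\end{proposition}

\begin{proof}
Let $v_1=(0,1)$, $v_2=(2,1)$, $v_3=(2,-1)$. Draw $\frac12(\delta_{v_i}+\delta_{-v_i})$ with probability $\lambda_i$, where $\lambda=(\frac13,\frac13+t,\frac13-t)$ and $|t|\leq\frac1{20}$, and call the expected cost $\varphi^t$. By the multi-marginal formulation \cite{ac,abm}, it is optimal to put mass $\frac12$ on a longest vector $\sum\pm\lambda_iv_i$ and on its negative. Hence
\[
\min\varphi^t=\sum\lambda_i\|v_i\|^2-\max\Big\|\sum\pm\lambda_iv_i\Big\|^2=\tfrac{11}3-\tfrac{16}9-\big(\tfrac13+2|t|\big)^2\leq\min\varphi^0-\tfrac43|t| .
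\]
As $\varphi^t+\varphi^{-t}=2\varphi^0$, the excess costs of any measure for $t$ and $-t$ add up to at least $\frac83|t|$. If $t$ is a small multiple of $n^{-1/2}$, the two laws of the sample have total variation distance at most $\frac12$. The claim follows. \eoproof
\end{proof}

This population jumps between isolated histograms. We are interested in populations that vary continuously.

\begin{definition}\label{def:smooth}
A population is {\em smooth with $k$ parameters} if $P=P_{m(\xi)}$, where
\begin{enumerate}
\item $\xi$ is a random point of a convex body $\Xi\subset\R^k$, and its density with respect to the uniform distribution on $\Xi$ lies between $1/\Lambda$ and $\Lambda$ for some $\Lambda\geq1$;
\item $m:\Xi\to\Delta_p$ is differentiable and its derivative is Lipschitz continuous.
\end{enumerate}
\end{definition}

One example is a random mass vector whose density is bounded above and below on $\Delta_p$, or on a compact convex subset of any dimension $k$. Another is the pixel image of a smooth intensity whose position, orientation and shape depend smoothly on $k$ such random parameters. The map $m$ need not be injective, masses may vanish, and neither $m$ nor $k$ has to be known to set up LP~(\ref{LP}). One can always add parameters on which $m$ does not depend, so we assume $k\geq2$.

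\subsection{Earlier Work}

Sample barycenters are consistent in great generality \cite{ll}. For histograms with the sites as candidate set, Dvinskikh \cite{dv} bounds the number of samples needed for excess cost $\eta$ by a quantity of order $\eta^{-2}$. Faster rates follow from geometric assumptions on the population barycenter \cite{alp,lprs}. The rate $1/n$ for the squared distance in \cite{lprs} requires bi-Lipschitz optimal maps from the barycenter to all measures of the population. For histograms this forces the list of nonzero masses to be constant. Carlier, Delalande and M\'erigot \cite{cdm} avoid assumptions on the barycenter and obtain the rate $n^{-1/30}$ in $W_2$, for populations of absolutely continuous measures with bounds on their densities and supports. Regularized barycenters are treated in \cite{bcp,cek}. A different question, in which the number of measures is fixed and each of them is observed through samples, is studied in \cite{hmz,lzc,ppc}.

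LP~(\ref{LP}) is a sample average approximation of a two-stage stochastic program. For such programs, a density bounded from below is a classical source of curvature \cite{sch}. The difficulty here is that the first-stage decision is an arbitrary measure. To our knowledge, no rate faster than $n^{-1/2}$ has been published for the excess cost of exact, unrestricted barycenters of histograms with random masses in dimension $d\geq2$.

\subsection{Contributions and Outline}

For a smooth population with $k\geq 2$ parameters and sites in $\R^d$, $d\geq2$, we prove that with high probability every sample barycenter has excess cost $O(n^{-\alpha}\log^{d+1}n)$, where
\begin{equation}\label{eq:alpha}
\alpha=\alpha(k,d)=\frac{2(kd+k-d)}{3kd+2k-4d}>\frac{2d+2}{3d+2}>\frac23 .
\end{equation}
The population barycenter may be singular and need not be unique. We also prove that no method achieves an exponent above $2s/(3s-2)$ for all such populations, where $s=\min(k,d)$. The two exponents agree if $k=d$ or $k=2$. In the other cases a gap remains; see Table~\ref{tab}.

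\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Setting & \ Exponent attained by sample barycenters\ \ & \ No method has an exponent above\ \ \\ \hline
$k=2$, any $d\geq 2$ & $1$ & $1$\\ \hline
$k=d=3$ & $6/7$ & $6/7$\\ \hline
$k=d$ & $2d/(3d-2)$ & $2d/(3d-2)$\\ \hline
\ $d=2$, any $k\geq 2$\ \ & $(3k-2)/(4k-4)$ & $1$\\ \hline
\end{tabular}
\end{center}
\caption{Worst-case exponents of $1/n$ in the excess cost for smooth populations, up to logarithmic factors.}\label{tab}
\end{table}

In {\bf Section \ref{sec:curv}}, we compare the transport costs of a nearly optimal measure and an optimal one, as functions of the parameter. The cost is jointly convex in supply and demand, so the Pr\'ekopa--Leindler inequality applies on the parameter space. It shows that the difference of the two functions is small at every scale.

In {\bf Section \ref{sec:count}}, we count the cost functions that can occur. Since the sites are fixed, the regions served by the sites have walls in finitely many directions. This makes the class of cost functions much smaller than the class of all convex functions.

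{\bf Section \ref{sec:upper}} combines the two estimates to prove the upper bound (Theorem~\ref{thm:upper}). It also gives consequences for the size of the linear program, and for arbitrary transport costs.

{\bf Section \ref{sec:lower}} proves the lower bound (Theorem~\ref{thm:lower}) for a family of images on a regular grid. Section~\ref{sec:conc} lists open questions.

Throughout, $C$ and $c$ are positive constants that may change from line to line. In Sections~\ref{sec:curv} to \ref{sec:upper} they depend only on $d,k,p,\Xi,\Lambda$, on bounds for the derivative of $m$ and for its Lipschitz constant, and on the radius $R$ of a ball about the origin that contains $Y$ and the sites. They do not otherwise depend on $Y$. We write $\avg_Q$ for the average over $Q$ with respect to Lebesgue measure.

\section{Curvature from Random Masses}\label{sec:curv}

Fix a smooth population and a minimizer $\rho$ of $\varphi$ on $\mathcal P(Y)$, which exists by compactness. Let
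\[
f_\nu(\xi)=W_2(\nu,P_{m(\xi)})^2,\qquad\text{so that}\qquad \exc(\nu)=\E(f_\nu-f_\rho).
\]

\subsection{Joint Convexity}

Kantorovich duality \cite{vil} gives
\begin{equation}\label{eq:dual}
f_\nu(\xi)=\max_{u\in U}\Big\{\ip{u}{m(\xi)}+\int g_u\,d\nu\Big\},\qquad g_u(y)=\min_j\big(\|y-x_j\|^2-u_j\big),
\end{equation}
with $U=[0,4R^2]^p$. To see that this set suffices, replace each $u_j$ by $\min_{y\in Y}(\|y-x_j\|^2-g_u(y))$. The objective does not decrease, the new entries differ by at most $4R^2$, and adding a constant to all entries has no effect.

Choose $\kappa$ so large that $\ip{u}{m(\xi)}+\kappa\|\xi\|^2$ is convex in $\xi$ for every $u\in U$. By (\ref{eq:dual}), the function
\[
F_\nu(\xi)=f_\nu(\xi)+\kappa\|\xi\|^2
\]
is jointly convex in $(\nu,\xi)$. It is bounded by $C$, and at every $\xi$ it has a subgradient in $\xi$ of norm at most $C$. The function $J_\nu=\frac12(F_\rho+F_\nu)-F_{(\rho+\nu)/2}$ is nonnegative. The optimality of $\rho$ gives $\E J_\nu\leq\frac12\exc(\nu)$, and therefore
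\begin{equation}\label{eq:gap}
\avg_\Xi J_\nu\leq \Lambda\,\exc(\nu).
\end{equation}

\subsection{An Inequality on a Convex Cell}

We use the Pr\'ekopa--Leindler inequality \cite{gar}: if nonnegative integrable functions on $\R^k$ satisfy $h(\frac{\xi+\xi'}2)^2\geq h_0(\xi)h_1(\xi')$ for all $\xi,\xi'$, then $(\int h)^2\geq\int h_0\int h_1$. This inequality and its relatives have been used to obtain curvature in optimal transport \cite{cdv,dm}. There it is applied on the ground space, to a measure with a density. We apply it on the parameter space.

We also use an elementary fact. A nonnegative concave function on a convex body of dimension at most $k$ satisfies
\begin{equation}\label{eq:cone}
\text{maximum}\leq(k+1)\cdot\text{average},
\end{equation}
because the region under its graph contains a cone of the same height.

\begin{lemma}\label{lem:cell}
Let $Q\subset\R^k$ be a convex body, and let $F_0,F_1,H$ be continuous convex functions on $Q$ with
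\begin{equation}\label{eq:mid}
H\big(\tfrac{\xi+\xi'}2\big)\leq\tfrac12F_0(\xi)+\tfrac12F_1(\xi')\qquad\text{for all }\xi,\xi'\in Q.
\end{equation}
Put $J=\frac12(F_0+F_1)-H$. Let $\beta>0$, and suppose that $\avg_QJ\leq\beta$ and that $|F_i-A_i|\leq\beta$ on $Q$ for affine functions $A_0,A_1$. Then there is a number $b$ with
\[
|F_1-F_0-b|\leq C\beta\ \text{ on }Q,\qquad \avg_Q(F_1-F_0-b)^2\leq C\beta\avg_QJ .
\]
Here $C$ depends only on $k$.
\end{lemma}

\begin{proof}
By scaling, let $\beta=1$. The function $\frac12(A_0+A_1)-H+1$ is concave and lies between $J\geq 0$ and $J+2$. So (\ref{eq:cone}) gives $J\leq3(k+1)$. Let $A=A_1-A_0$. By (\ref{eq:mid}),
\[
\tfrac14\big(A(\xi)-A(\xi')\big)=\tfrac12(A_0+A_1)\big(\tfrac{\xi+\xi'}2\big)-\tfrac12A_0(\xi)-\tfrac12A_1(\xi')\leq2+\max_Q J .
\]
Hence both $F_0-A_0$ and $F_1-A_0$ vary by at most $C$ on $Q$.

Replace $F_i$ by $F_i-A_0-b_i$, and $H$ by $H-A_0-\frac12(b_0+b_1)$. This preserves $J$ and (\ref{eq:mid}). Choose the constants $b_i$ so that the new functions satisfy $\avg_Qe^{-F_i}=1$. Then each $F_i$ vanishes somewhere, so $F_0$, $F_1$ and $H$ are bounded by $C$ in absolute value. The Pr\'ekopa--Leindler inequality, applied to $e^{-H},e^{-F_0},e^{-F_1}$ extended by zero, gives $\avg_Qe^{-H}\geq1$. Therefore
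\[
c\avg_Q(F_1-F_0)^2\leq\avg_Q\big(e^{-F_0/2}-e^{-F_1/2}\big)^2=2-2\avg_Qe^{-H-J}\leq2\avg_Qe^{-H}(1-e^{-J})\leq C\avg_QJ .
\]
The claim follows with $b=b_1-b_0$. \eoproof
\end{proof}

Apply the lemma to $F_\rho$, $F_\nu$ and $F_{(\rho+\nu)/2}$, with $Q=\Xi$, $A_0=A_1=0$, and a large constant $\beta$. By (\ref{eq:gap}), the variance of $f_\nu-f_\rho$ is at most $C\exc(\nu)$. Its mean is $\exc(\nu)\leq4R^2$. We obtain the following.

\begin{corollary}\label{cor:var}
For a smooth population and every $\nu\in\mathcal P(Y)$, we have $\E(f_\nu-f_\rho)^2\leq C\,\exc(\nu)$.
\end{corollary}

\subsection{Approximation at Every Scale}

Lemma~\ref{lem:cell} gains a factor $\beta$ on cells where the cost functions are nearly affine. Its constant does not depend on the shape of the cell, so the cells can follow the kinks of these functions. This is why we need no regularity of $\rho$.

\begin{lemma}\label{lem:scales}
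For a smooth population, $n\geq2$, and $1/n\leq\beta\leq1$, there is a set $\mathcal A_\beta$ of functions on $\Xi$ with $\log|\mathcal A_\beta|\leq C\beta^{-k/2}\log n$ such that, for every $\nu\in\mathcal P(Y)$, some $g\in\mathcal A_\beta$ satisfies
\[
|f_\nu-f_\rho-g|\leq C\beta\ \text{ on }\Xi,\qquad \E(f_\nu-f_\rho-g)^2\leq C\big(\beta\,\exc(\nu)+n^{-2}\big).
\]
\end{lemma}

\begin{proof}
We first approximate $G=F_\rho+F_\nu$ by a polyhedral function, following Dudley \cite{dud}. Let $s(\xi)$ be a subgradient of $G$ at $\xi$ of norm at most $C$. Take a maximal set $\xi_1,\dots,\xi_N$ for which the points $\xi_i+s(\xi_i)$ have pairwise distances greater than $\sqrt\beta$. Then $N\leq C\beta^{-k/2}$. For every $\xi$ there is an $i$ with
\[
0\leq G(\xi)-G(\xi_i)-\ip{s(\xi_i)}{\xi-\xi_i}\leq\ip{s(\xi)-s(\xi_i)}{\xi-\xi_i}\leq\tfrac14\|\xi+s(\xi)-\xi_i-s(\xi_i)\|^2\leq\tfrac\beta4 .
\]
Round the coefficients of these $N$ tangent functions to multiples of $1/n$, and remove duplicates. Their maximum $\tilde G$ satisfies $|G-\tilde G|\leq C_0\beta$. The nonempty sets on which a given affine function attains the maximum are our cells. They are compact and convex, cover $\Xi$, and overlap in null sets.

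Let $Q$ be a cell, and let $A_0,A_1$ be tangent affine minorants of $F_\rho,F_\nu$ at the centroid of $Q$, with bounded coefficients. On $Q$, the function $\tilde G+C_0\beta-A_0-A_1$ is affine and at least $G-A_0-A_1\geq0$. Its average is its value at the centroid, which is at most $2C_0\beta$. By (\ref{eq:cone}), both $F_\rho-A_0$ and $F_\nu-A_1$ lie between $0$ and $\beta'=2(k+1)C_0\beta$ on $Q$.

If $Q$ has positive volume and $\avg_QJ_\nu\leq\beta'$, let $g_Q$ be the constant from Lemma~\ref{lem:cell}. Otherwise let $g_Q=A_1-A_0$. In the second case the error $|F_\nu-F_\rho-g_Q|$ is at most $\beta'$, and $\beta'^2\operatorname{vol}(Q)\leq\beta'\int_QJ_\nu$. So in both cases
\[
|f_\nu-f_\rho-g_Q|\leq C\beta\ \text{ on }Q,\qquad \int_Q(f_\nu-f_\rho-g_Q)^2\leq C\beta\int_QJ_\nu .
\]
Round the coefficients of each $g_Q$ to multiples of $1/n$, and define $g(\xi)$ by the first cell that contains $\xi$. Summing over the cells and using (\ref{eq:gap}) gives the two estimates. Finally, $g$ is determined by at most $2(k+1)N$ numbers, each of which has at most $Cn$ possible values. \eoproof
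\end{proof}

\section{The Number of Cost Functions}\label{sec:count}

Lemma~\ref{lem:scales} is wasteful at fine scales when $k>2$. We now give a second estimate, which does not involve the parameters at all.

\subsection{Factorizations}

For a real matrix $A$, let $\gamma_2(A)$ be the least $\Gamma$ such that $A_{ij}=\ip{b_i}{c_j}$ for Euclidean vectors with $\|b_i\|\leq\Gamma$ and $\|c_j\|\leq1$. This is a norm. It does not increase if rows or columns are multiplied by numbers in $[-1,1]$. Taking tensor products of the vectors shows that it is submultiplicative under entrywise products. See \cite{mnt}, where it is used for the discrepancy of boxes. The next lemma is a standard entropy estimate in the spirit of Carl \cite{carl}.

\begin{lemma}\label{lem:carl}
Let $A$ have at most $M\geq2$ rows and at most $M$ columns, and let $\gamma_2(A)\leq\Gamma$ and $0<\eta\leq\Gamma$. The convex hull of the columns of $A$ can be covered by $\exp(C\Gamma\eta^{-1}\log M)$ balls of radius $\eta$ in the maximum norm.
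\end{lemma}

\begin{proof}
Let $T=\lceil\Gamma/\eta\rceil$. By Maurey's sampling argument \cite{pis}, every convex combination of the $c_j$ lies within Euclidean distance $t=T^{-1/2}$ of an average of $T$ of them. There are at most $M^T$ such averages.

The dual Sudakov inequality \cite{ptj} states that, for any seminorm $\|\cdot\|_*$, a Euclidean ball of radius $t$ can be covered by $\exp(Ct^2\eta^{-2}(\E\|\zeta\|_*)^2)$ balls of $\|\cdot\|_*$-radius $\eta$, where $\zeta$ is a standard Gaussian vector. For $\|z\|_*=\max_i|\ip{b_i}{z}|$, we have $(\E\|\zeta\|_*)^2\leq C\Gamma^2\log M$. As $t^2\leq\eta/\Gamma$, the product of the two counts has the stated size. \eoproof
\end{proof}

Let $V_j(u)$ be the set of $y\in\R^d$ for which $j$ is the first index that attains the minimum in $g_u(y)$. This is the region served by site $j$ at prices $u$.

\begin{lemma}\label{lem:walls}
Fix $j$, at most $M$ vectors $u$, where $M\geq2$, and finitely many points $y$. The matrix with entries $\mathbf 1[y\in V_j(u)]$ in row $u$ and column $y$ has $\gamma_2\leq C\log^dM$.
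\end{lemma}

\begin{proof}
The set $V_j(u)$ is an intersection of $p-1$ open or closed halfspaces, whose normals $x_i-x_j$ do not depend on $u$. Consider the indicator matrix of one of them, and sort its rows by the offset. Each column is then the indicator of an initial segment, which is a disjoint union of $O(\log M)$ dyadic intervals of rows. Each row lies in $O(\log M)$ dyadic intervals. So this matrix has $\gamma_2\leq C\log M$.

Next we reduce the number of factors, as in \cite{vg}. The indicators of any $d+1$ halfspaces in $\R^d$ miss some pattern in $\{0,1\}^{d+1}$. Indeed, after complementing we may write the halfspaces as $\{A_i>0\}$ with $A_i$ affine. Some nontrivial combination $\sum\lambda_iA_i$ is a constant $b$. Choose its sign so that $b<0$, or so that $b=0$ and some $\lambda_i>0$. Then no point has $A_i>0$ exactly for those $i$ with $\lambda_i>0$.

Expanding the indicator of the missing pattern expresses the product of the $d+1$ indicators as a signed sum of at most $2^{d+1}$ shorter products. By repeating this step, we write $\mathbf 1[y\in V_j(u)]$ as a linear combination of products of at most $d$ of the halfspace indicators. The coefficients depend only on $u$ and are bounded in terms of $p$ and $d$. The properties of $\gamma_2$ now give the claim. \eoproof
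\end{proof}

\subsection{A Cover of All Cost Functions}

\begin{proposition}\label{prop:cover}
For $0<\eta\leq\frac12$, the set $\{f_\nu:\nu\in\mathcal P(Y)\}$ can be covered by
\[
\exp\big(C\eta^{-d/(d+1)}\log^{d+1}(1/\eta)\big)
\]
balls of radius $\eta$ in the supremum norm.
\end{proposition}

\begin{proof}
By (\ref{eq:dual}), it suffices to cover the functions $u\mapsto\int g_u\,d\nu$ on $U$, and radius $C\eta$ is enough. Since $g_u(y)$ is Lipschitz in both arguments, we may restrict $u$ and the support of $\nu$ to $\eta$-nets of $U$ and $Y$. These have at most $M$ points, with $\log M\leq C\log(1/\eta)$.

Let $\sigma=\eta^{1/(d+1)}$, and let $y^\circ$ be a point of $\sigma\Z^d$ nearest to $y$. The function $g_u(y)-\|y\|^2$ is continuous and piecewise affine, with slope $-2x_j$ on $V_j(u)$. Integrating along the segment from $y^\circ$ to $y$ gives
\[
g_u(y)=g_u(y^\circ)+\big(\|y\|^2-\|y^\circ\|^2\big)-2\sum_{j=1}^p\ip{x_j}{y-y^\circ}\int_0^1\mathbf 1\big[y^\circ+t(y-y^\circ)\in V_j(u)\big]\,dt .
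\]
Integrate this identity against $\nu$. The first term depends only on the masses that are rounded to each of at most $C\sigma^{-d}$ grid points. The second term gives a single number. Specifying these numbers to accuracy $\eta\sigma^d$ leaves $\exp(C\sigma^{-d}\log(1/\eta))$ possibilities.

By Lemma~\ref{lem:walls}, the third term is a matrix in $(u,y)$ with $\gamma_2\leq C\sigma\log^d(1/\eta)$. By Lemma~\ref{lem:carl}, its integrals can be covered by $\exp(C\sigma\eta^{-1}\log^{d+1}(1/\eta))$ balls of radius $\eta$. As $\sigma^{-d}=\sigma\eta^{-1}=\eta^{-d/(d+1)}$, the claim follows. \eoproof
\end{proof}

\section{The Excess Cost of a Sample Barycenter}\label{sec:upper}

\subsection{The Upper Bound}

We use Lemma~\ref{lem:scales} at coarse scales and Proposition~\ref{prop:cover} at fine scales. The exponent (\ref{eq:alpha}) is determined by the scale at which the two counts meet.

\begin{theorem}\label{thm:upper}
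Let $k,d\geq2$. Consider a smooth population with $k$ parameters on a fixed finite set of sites in $\R^d$, and a nonempty compact candidate set $Y$. For every $n\geq2$, with probability at least $1-1/n$, every sample barycenter satisfies
\[
\exc(\bar P_n)\leq C\,n^{-\alpha(k,d)}\log^{d+1}n .
\]
The same bound holds for the expected excess cost.
\end{theorem}

\begin{proof}
As $\exc\leq4R^2$ and $\alpha\leq1$, the second statement follows from the first, and we may assume that $n$ is large. Put
\[
L=\log n,\qquad \ell=n^{-d/(3kd+2k-4d)},\qquad r_0=n^{-\alpha/2},\qquad \eta=\ell r_0,\qquad r=C_1r_0L^{(d+1)/2},
\]
where $C_1\geq1$ is chosen at the end. The constants below do not depend on $C_1$. Direct computation gives
\begin{equation}\label{eq:scales}
\ell^{2-k}=nr_0^2,\qquad \eta^{-d/(d+1)}=\ell^{-k},\qquad 1/n\leq\eta\leq\ell^2 .
\end{equation}

Let $\xi_1,\dots,\xi_n$ be the parameters of the sample, and write $Z(g)=\frac1n\sum_ig(\xi_i)-\E g$. Consider a fixed set of at most $e^B$ functions with $|g|\leq b$ and $\E g^2\leq v^2$, where $B\geq L$. By the inequalities of Bernstein and Hoeffding \cite{blm} and a union bound, with probability at least $1-n^{-2}$ all of them satisfy
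\begin{equation}\label{eq:bern}
|Z(g)|\leq C\min\Big\{v\sqrt{B/n}+bB/n,\ \ b\sqrt{B/n}\Big\}.
\end{equation}

Let $\exc(\nu)\leq r^2$ and $f=f_\nu-f_\rho$. Put $\ell_j=2^j\ell$ for $0\leq j\leq T$, where $\frac12<\ell_T\leq1$. Let $g_j$ be the approximation of $f$ from Lemma~\ref{lem:scales} with $\beta=\ell_j^2$. Its error is at most $C\ell_j^2$ everywhere, and at most $C\ell_jr$ in root mean square, because $1/n\leq\ell r_0$. Put $\eta_i=2^{-i}\eta$ for $0\leq i\leq T'$, where $\frac1{2n}<\eta_{T'}\leq\frac1n$. Let $h_i$ be a uniform $\eta_i$-approximation of $f$, taken from the cover in Proposition~\ref{prop:cover} shifted by $-f_\rho$. Then
\[
f=g_T+\sum_{j<T}(g_j-g_{j+1})+(h_0-g_0)+\sum_{i<T'}(h_{i+1}-h_i)+(f-h_{T'}).
\]
As $\nu$ varies, each term but the last ranges over a finite set that does not depend on the sample. By Corollary~\ref{cor:var} and (\ref{eq:scales}), we may use the following values in (\ref{eq:bern}), up to constant factors.
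\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Term & $v$ & $b$ & $B$ & Bound on $|Z|$\\ \hline
$g_T$ & $r$ & $1$ & $L$ & $rr_0L^{1/2}+r_0^2L$\\ \hline
$g_j-g_{j+1}$ & \ $\ell_jr$\ \ & \ $\ell_j^2$\ \ & $\ell_j^{-k}L$ & $rr_0L^{1/2}+r_0^2L$\\ \hline
$h_0-g_0$ & $\ell r$ & $\ell^2$ & $\ell^{-k}L^{d+1}$ & \ $rr_0L^{(d+1)/2}+r_0^2L^{d+1}$\ \ \\ \hline
\ $h_{i+1}-h_i$\ \ & $\eta_i$ & $\eta_i$ & \ $2^i\ell^{-k}L^{d+1}$\ \ & $2^{-i/2}r_0^2L^{(d+1)/2}$\\ \hline
\end{tabular}
\end{center}
The first three rows use the first bound in (\ref{eq:bern}) and $\ell_j^{2-k}\leq\ell^{2-k}=nr_0^2$. The last row uses the second bound. Further, $|Z(f-h_{T'})|\leq2/n\leq2r_0^2$.

There are $O(L)$ terms, and $d\geq2$. So with probability at least $1-1/n$, all $\nu$ with $\exc(\nu)\leq r^2$ satisfy
\begin{equation}\label{eq:unif}
|Z(f_\nu-f_\rho)|\leq C\big(rr_0L^{(d+1)/2}+r_0^2L^{d+1}\big)\leq\frac{2C}{C_1}\,r^2<r^2,
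\end{equation}
provided that $C_1$ is large enough.

Suppose that (\ref{eq:unif}) holds and $\exc(\bar P_n)>r^2$. By continuity, some convex combination $\nu$ of $\rho$ and $\bar P_n$ has $\exc(\nu)=r^2$. Since $\varphi_n$ is convex and minimized by $\bar P_n$, we have $\varphi_n(\nu)\leq\varphi_n(\rho)$. Then $Z(f_\nu-f_\rho)\leq-r^2$, which contradicts (\ref{eq:unif}). \eoproof
\end{proof}

\subsection{Consequences}

The inequalities in (\ref{eq:alpha}) are strict, so they absorb the logarithm. For a fixed smooth population, expected excess cost $\eta$ is therefore reached with $O(\eta^{-3/2})$ measures in any dimension, and with $O(\eta^{-4/3})$ measures in the plane. On a fixed planar grid, the exact program of \cite{bp} then has $O(\eta^{-4})$ variables. A sample of size $\eta^{-2}$ would lead to order $\eta^{-6}$.

For classification one needs the cost of transport to each new histogram, and not only its mean. Corollary~\ref{cor:var} shows that all population barycenters give the same costs $f_\rho(\xi)$. Together with Theorem~\ref{thm:upper}, it shows that $\bar P_n$ reproduces these costs with mean squared error $O(n^{-\alpha}\log^{d+1}n)$.

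In facility location, the costs are often travel times instead of squared distances. The freedom in the choice of $Y$ covers this case.

\begin{corollary}\label{cor:costs}
In LP~(\ref{LP}), replace $\|y_l-x_j\|^2$ by arbitrary costs $c_{lj}\in[0,1]$, and define the excess cost accordingly. For a smooth population, an optimal solution has expected excess cost at most $Cn^{-2/3}$. The constant depends neither on the costs nor on the number of candidates.
\end{corollary}

\begin{proof}
Let $x_j$ be the $j$-th unit vector of $\R^{p+1}$. Put $y_l=(z_l,\sqrt{p-\|z_l\|^2})$, where $z_l=-\frac12(c_{l1},\dots,c_{lp})$. Then $\|y_l-x_j\|^2=c_{lj}+p+1$. Apply Theorem~\ref{thm:upper} with $d=p+1$ and $R=\sqrt p$. \eoproof
\end{proof}

\section{A Lower Bound for Grid-structured Data}\label{sec:lower}

We now show that $\alpha(d,d)=2d/(3d-2)$ cannot be improved, whether by regularization or by any other method. In this section the problem is unrestricted, and constants depend only on $d$.

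\begin{theorem}\label{thm:lower}
For every $d\geq2$ there are a grid $\{-K,\dots,K\}^d$, an infinitely differentiable map $m$ from $\Xi=[-1,1]^d$ to the histograms on this grid, and $c>0$ with the following property. For all sufficiently large $n$ and every possibly randomized rule for the Sampled Barycenter Problem, there is a density of $\xi$ as in Definition~\ref{def:smooth}, with $\Lambda=2$, for which the expected excess cost is at least
\[
c\,(n\log n)^{-2d/(3d-2)} .
\]
\end{theorem}

The rule may depend on $m$. For general $k,d\geq2$, apply the theorem in a coordinate subspace of dimension $s=\min(k,d)$ and add $k-s$ unused parameters. Projection onto the subspace does not increase costs, so this gives the exponent $2s/(3s-2)$ stated in the introduction.

\subsection{A Family of Images}

Our histograms are pictures of one scene at a random position, taken with pixels that are not cubes. For $a\in\Z^d$, let $w_a=\frac12$ if $a\in2\Z^d$ and $w_a=0$ otherwise. Put
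\[
\chi(z)=\min_{a\in\Z^d}\big(\|z-a\|^2+w_a\big),
\]
and let $V_a$ be the set on which $a$ attains the minimum. The $V_a$ form a power diagram \cite{aur}. They are polytopes that tile $\R^d$ face to face, periodically with respect to $2\Z^d$. Each $V_a$ contains $a$ in its interior and has diameter at most $2\sqrt d$.

Let $\rho$ be a probability measure with a smooth, compactly supported density that equals a constant $\rho_0>0$ on the ball $B(0,1+2\sqrt d)$. Define $m_a(\xi)=\rho(V_a-\xi)$. These functions are smooth, and only finitely many are nonzero on $\Xi$. This determines $K$.

Integrate the identity
\[
\|y-a\|^2=\big(\|y+\xi-a\|^2+w_a\big)-2\ip{\xi}{y}+\big(2\ip{\xi}{a}-\|\xi\|^2-w_a\big)
\]
against a coupling of a measure $\nu$ and $P_{m(\xi)}$. The last bracket contributes a term that does not depend on $\nu$. We get
\begin{equation}\label{eq:expand}
f_\nu(\xi)-f_\rho(\xi)=\int\big(\chi(y+\xi)-2\ip{\xi}{y}\big)\,d(\nu-\rho)(y)+D_\nu(\xi).
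\end{equation}
Here $D_\nu(\xi)\geq0$ is the optimal cost of transport from $\nu$ to $P_{m(\xi)}$ for the reduced cost $\|y+\xi-a\|^2+w_a-\chi(y+\xi)$. The reduced cost vanishes for $y\in V_a-\xi$, which is why $D_\rho=0$.

By periodicity, the average over $\xi\in\Xi$ of the integrand in (\ref{eq:expand}) does not depend on $y$. Hence $\rho$ is a population barycenter when $\xi$ is uniform. This observation combines the principle of dithered quantization \cite{gs} with the description of barycenters as templates \cite{bll}.

\subsection{Perturbations Seen Only by Vertices}

Let $e_1,\dots,e_q$ be the directions of the edges of the tiling, and put $\mathcal D=\partial_{e_1}^2\cdots\partial_{e_q}^2$. Derivatives are taken in the sense of distributions.

\begin{lemma}\label{lem:vertex}
Each $\mathcal D\mathbf 1_{V_a}$ is supported on the vertices of the tiling. Further, $\mathcal D\chi=\sum_vR_v(\partial)\delta_v$, where $v$ runs over the vertices and the $R_v$ are homogeneous polynomials of degree $2q-d-1$, not all zero.
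\end{lemma}

\begin{proof}
A point $z$ that is not a vertex lies in the relative interior of a face of positive dimension. This face is parallel to some $e_i$. All sites that attain the minimum near $z$ are tied along the face, so they have the same inner product with $e_i$. Near $z$, the cells are thus invariant in direction $e_i$, and $\partial_{e_i}^2\chi$ is constant. As $q\geq2$, both $\mathcal D\mathbf 1_{V_a}$ and $\mathcal D\chi$ vanish near $z$.

Near a vertex $v$, the function $z\mapsto\chi(v+z)$ is a quadratic polynomial plus a piecewise linear function that is positively homogeneous of degree one. Applying $\mathcal D$ gives a distribution that is supported at $z=0$ and homogeneous of degree $1-2q$. Such a distribution has the stated form.

At $v=(\frac14,\dots,\frac14)$, the minimum is attained exactly by $0$ and the $d$ unit vectors. So $v$ is a vertex, and up to a linear term the piecewise linear part is $-2\max(0,z_1,\dots,z_d)$. The edges at $v$ have the coordinate directions and the direction $e=(1,\dots,1)$. Since $\partial_e\max(0,z_1,\dots,z_d)=1-\mathbf 1[z_1,\dots,z_d<0]$, we have
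\[
\partial_1\cdots\partial_d\,\partial_e\max(0,z_1,\dots,z_d)=\pm\delta_0 .
\]
So $R_v$ is a nonzero multiple of the product of the remaining factors of $\mathcal D$. \eoproof
\end{proof}

Fix a nonzero smooth function $\theta$ with compact support in the open unit ball and $\theta(-z)=(-1)^d\theta(z)$. The functions $\theta_v=R_v(-\partial)\theta$ are odd. They are not all zero, since a nonzero differential operator with constant coefficients is injective on compactly supported functions.

Fix $s_0\in(0,1)$ below a quarter of the least distance between two vertices. For small $\varepsilon>0$, choose $N$ disjoint balls $B(y_l,\varepsilon)\subset B(0,s_0)$, where $c\varepsilon^{-d}\leq N\leq C\varepsilon^{-d}$. Let $\mu_l$ be the signed measure with density $(\mathcal D\theta)((y-y_l)/\varepsilon)$. Its total mass and its first moments vanish. Integration by parts and Lemma~\ref{lem:vertex} give
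\begin{equation}\label{eq:psi}
\int\chi(y+\xi)\,d\mu_l(y)=\varepsilon^{d+1}\psi_l(\xi),\qquad \psi_l(\xi)=\sum_v\theta_v\Big(\frac{v-y_l-\xi}{\varepsilon}\Big).
\end{equation}
Identify $\Xi$ with the torus $\R^d/2\Z^d$. The balls $B(v-y_l,\varepsilon)$ are disjoint for distinct pairs $(v,l)$, and on each of its balls $\psi_l$ is odd about the center. In particular, the $\psi_l$ have disjoint supports, and
\[
|\psi_l|\leq C,\qquad \avg_\Xi\psi_l=0,\qquad \avg_\Xi\psi_l^2=c_1\varepsilon^d\quad\text{with }c_1>0 .
\]

For $\tau\in[-1,1]^N$, give $\xi$ the density
\[
\omega_\tau=1-\varepsilon^{d-1}\sum_l\tau_l\psi_l ,
\]
which lies in $[\frac12,2]$ for small $\varepsilon$. Let $\varphi^\tau$ be the corresponding expected cost, and let
\[
G(\tau)=\varphi^\tau(\rho)-\min\varphi^\tau
\]
be the excess cost of $\rho$. As a supremum of affine functions of $\tau$, the function $G$ is convex. We have seen that $G(0)=0$.

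\begin{lemma}\label{lem:gain}
For small $\varepsilon$ and every $\tau\in\{-1,1\}^N$, we have $G(\tau)\geq c\varepsilon^{2d}$.
\end{lemma}

\begin{proof}
Let $\nu=\rho+\lambda\sum_l\tau_l\mu_l$. For a small constant $\lambda>0$, this is a probability measure with density at least $\rho_0/2$ on $B(0,1+2\sqrt d)$. We claim that
\begin{equation}\label{eq:second}
D_\nu(\xi)\leq C\lambda^2\varepsilon^{2d}\qquad\text{for all }\xi .
\end{equation}

By Lemma~\ref{lem:vertex}, $\mu_l(V_a-\xi)=0$ unless $B(y_l+\xi,\varepsilon)$ contains a vertex. For given $\xi$, this happens for at most one $l$. So the imbalances $\nu(V_a-\xi)-m_a(\xi)$ have total absolute value at most $C\lambda\varepsilon^d$. They sum to zero, and they occur only in cells $V_a-\xi$ that meet the open unit ball. There are at most $C$ such cells, and they are connected through common facets.

Cancel the imbalances by a flow on a spanning tree of this adjacency graph. Each edge carries at most $C\lambda\varepsilon^d$. We realize this flow by reassigning mass from a layer of thickness $C\lambda\varepsilon^d$ along the corresponding facet. There is enough mass, since the density is at least $\rho_0/2$ and there are only finitely many cell shapes. The layers in one cell can be chosen disjoint, inside the pyramids over its facets. All other mass stays with its own cell. The reduced cost is zero on a cell and locally Lipschitz, so it is at most $C\lambda\varepsilon^d$ on the reassigned mass. This proves (\ref{eq:second}).

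By (\ref{eq:expand}), (\ref{eq:psi}) and (\ref{eq:second}),
\[
\varphi^\tau(\nu)-\varphi^\tau(\rho)=\avg_\Xi\Big(\lambda\varepsilon^{d+1}\sum_l\tau_l\psi_l+D_\nu\Big)\omega_\tau\leq-\lambda\varepsilon^{2d}Nc_1\varepsilon^d+C\lambda^2\varepsilon^{2d}.
\]
As $N\varepsilon^d\geq c$, the right-hand side is at most $-c\varepsilon^{2d}$ for a sufficiently small constant $\lambda$. \eoproof
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use a variant of Assouad's method \cite{ass} that does not require the barycenters of the perturbed populations. Define $\varepsilon$ by $n\varepsilon^{3d-2}=c_0/\log n$, where $c_0$ is a small constant. Draw $\tau$ uniformly from $\{-1,1\}^N$, and then draw $\xi_1,\dots,\xi_n$ from $\omega_\tau$. We may reveal the $\xi_i$ to the rule. Let $\hat\nu$ be its output, and let $\bar\tau$ be the conditional mean of $\tau$ given the $\xi_i$. Since $\varphi^\tau$ is affine in $\tau$,
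\begin{equation}\label{eq:bayes}
\E\big[\varphi^\tau(\hat\nu)-\min\varphi^\tau\big]=\E G(\tau)-\E\big[\varphi^{\bar\tau}(\rho)-\varphi^{\bar\tau}(\hat\nu)\big]\geq\E G(\tau)-\E G(\bar\tau).
\end{equation}

First we show that $\bar\tau$ is small. The $\psi_l$ have disjoint supports, so the likelihood factors over $l$, and
\[
\bar\tau_l=\tanh(Z_l/2),\qquad Z_l=\sum_{i=1}^n\log\frac{1-\varepsilon^{d-1}\psi_l(\xi_i)}{1+\varepsilon^{d-1}\psi_l(\xi_i)} .
\]
Each summand is at most $C\varepsilon^{d-1}|\psi_l(\xi_i)|$ in absolute value. By oddness, it has mean zero under the uniform distribution. Given $\tau$, its second moment and the absolute value of its mean are therefore at most $C\varepsilon^{3d-2}$. For small $c_0$ and large $n$, Bernstein's inequality gives
\[
\Pr(|Z_l|>1)\leq2\exp\Big(-\frac{c}{n\varepsilon^{3d-2}+\varepsilon^{d-1}}\Big)\leq n^{-2}.
\]
As $N\leq n$, we have $\|\bar\tau\|_\infty\leq\frac12$ with probability at least $\frac12$.

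Next, the law of $\bar\tau$ is invariant under sign changes of its coordinates. Indeed, change the sign of $\tau_l$, and reflect every sample point in a ball $B(v-y_l,\varepsilon)$ about the center of that ball. This preserves the joint law, changes the sign of $\bar\tau_l$, and leaves the other coordinates unchanged.

Let $\tilde G(x)$ be the average of $G(\pm x_1,\dots,\pm x_N)$ over all signs. By the invariance, $\E G(\bar\tau)=\E\tilde G(\bar\tau)$. The function $\tilde G$ is convex, vanishes at $0$, and equals $\E G(\tau)$ at every vertex of $[-1,1]^N$. So it is at most $\E G(\tau)$ on this cube, and at most $\frac12\E G(\tau)$ on $[-\frac12,\frac12]^N$. It follows that $\E G(\bar\tau)\leq\frac34\E G(\tau)$.

By (\ref{eq:bayes}) and Lemma~\ref{lem:gain}, the expected excess cost, averaged over $\tau$, is at least
\[
\tfrac14\E G(\tau)\geq c\varepsilon^{2d}\geq c\,(n\log n)^{-2d/(3d-2)} .
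\]
Some $\tau$ attains at least this average. \eoproof

\section{Concluding Remarks}\label{sec:conc}

For smooth populations of histograms on fixed sites, exact sample barycenters approach the optimal cost faster than the usual rate $n^{-1/2}$. If there are two parameters, or as many parameters as dimensions, their worst-case rate is the best possible up to logarithms. In these cases no other way of using the sample improves on the exponent that the exact linear programs attain.

Several questions remain. We have not determined the optimal exponent when $k\geq3$ and $k\neq d$. For planar images it lies between $(3k-2)/(4k-4)$ and $1$. Our constants grow quickly with $k$ and $p$, so the results describe the dependence on $n$ and do not give practical sample sizes for large images. It would be useful to know whether the rate $n^{-2/3}$ holds with a constant that is polynomial in $k$ and $p$ for fixed $d$. Finally, the proofs need fixed sites. If the sites move with the parameters, both the joint convexity of Section~\ref{sec:curv} and the fixed wall directions of Section~\ref{sec:count} are lost.

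\begin{thebibliography}{99}

\bibitem{ac} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. {\em SIAM J. Math. Anal.}, 43, 2011.

\bibitem{alp} A.~Ahidar-Coutrix, T.~Le Gouic, and Q.~Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. {\em Probab. Theory Related Fields}, 177, 2020.

\bibitem{ab1} J.~Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters can be computed in polynomial time in fixed dimension. {\em J. Mach. Learn. Res.}, 22, 2021.

\bibitem{ab2} J.~Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. {\em SIAM J. Math. Data Sci.}, 4, 2022.

\bibitem{abm} E.~Anderes, S.~Borgwardt, and J.~Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. {\em Math. Methods Oper. Res.}, 84, 2016.

\bibitem{ass} P.~Assouad. Deux remarques sur l'estimation. {\em C. R. Acad. Sci. Paris S\'er. I}, 296, 1983.

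\bibitem{aur} F.~Aurenhammer. Power diagrams: properties, algorithms and applications. {\em SIAM J. Comput.}, 16, 1987.

\bibitem{bcp} J.~Bigot, E.~Cazelles, and N.~Papadakis. Penalization of barycenters in the Wasserstein space. {\em SIAM J. Math. Anal.}, 51, 2019.

\bibitem{bll} E.~Boissard, T.~Le Gouic, and J.-M.~Loubes. Distribution's template estimate with Wasserstein metrics. {\em Bernoulli}, 21, 2015.

\bibitem{bp} S.~Borgwardt and S.~Patterson. Improved linear programs for discrete barycenters. {\em INFORMS J. Optim.}, 2, 2020. arXiv:1803.11313.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{carl} B.~Carl. Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. {\em Ann. Inst. Fourier}, 35, 1985.

\bibitem{cdm} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of barycenters in the Wasserstein space. {\em Probab. Theory Related Fields}, 188, 2024.

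\bibitem{cek} G.~Carlier, K.~Eichinger, and A.~Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. {\em SIAM J. Math. Anal.}, 53, 2021.

\bibitem{cdv} L.~Chizat, A.~Delalande, and T.~Va\v{s}kevi\v{c}ius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

\bibitem{dm} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. {\em Duke Math. J.}, 172, 2023.

\bibitem{dud} R.~M.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. {\em J. Approx. Theory}, 10, 1974.

\bibitem{dv} D.~Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. {\em Optim. Methods Softw.}, 37, 2022.

\bibitem{gar} R.~J.~Gardner. The Brunn--Minkowski inequality. {\em Bull. Amer. Math. Soc.}, 39, 2002.

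\bibitem{gs} R.~M.~Gray and T.~G.~Stockham. Dithered quantizers. {\em IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{hmz} F.~Heinemann, A.~Munk, and Y.~Zemel. Randomized Wasserstein barycenter computation: resampling with statistical guarantees. {\em SIAM J. Math. Data Sci.}, 4, 2022.

\bibitem{ll} T.~Le Gouic and J.-M.~Loubes. Existence and consistency of Wasserstein barycenters. {\em Probab. Theory Related Fields}, 168, 2017.

\bibitem{lprs} T.~Le Gouic, Q.~Paris, P.~Rigollet, and A.~Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. {\em J. Eur. Math. Soc.}, 25, 2023.

\bibitem{lzc} P.~Li, C.~Zhu, and X.~Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300, 2026.

\bibitem{mnt} J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. {\em Int. Math. Res. Not.}, 2020.

\bibitem{ptj} A.~Pajor and N.~Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. {\em Proc. Amer. Math. Soc.}, 97, 1986.

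\bibitem{pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{ppc} L.~Portales, E.~Pauwels, and E.~Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.

\bibitem{sch} R.~Schultz. Strong convexity in stochastic programs with complete recourse. {\em J. Comput. Appl. Math.}, 56, 1994.

\bibitem{vg} A.~N.~Varchenko and I.~M.~Gelfand. Heaviside functions of a configuration of hyperplanes. {\em Funct. Anal. Appl.}, 21, 1987.

\bibitem{vil} C.~Villani. {\em Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
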